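# A Derivative-Free Method for Convex Constrained Monotone Equations That Needs Continuity at Only One Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $F(x)=0$, $x\in\mathcal X$, where $F$ is monotone on $\mathbb R^n$ and $\mathcal X$ is closed and convex. Sun, Liu, and Wang proved that a conjugate gradient projection method drives $\|F(x_k)\|$ to zero when a solution exists and $F$ is continuous on $\mathbb R^n$ and Lipschitz on $\mathcal X$. Later work removed the Lipschitz condition but kept continuity. We design an anchored cutting-plane method (ACPM) that reaches the same conclusion whenever $F$ is continuous at a single solution. Suppose that $n\ge2$ is fixed and that $\|F(x)\|\le L\|x-x^*\|$ for one solution $x^*$ within a known distance $D$ of the initial point. Then ACPM finds a feasible point with residual at most $\varepsilon$ in $O((LD/\varepsilon)^{(n-2)/2}\ln(LD/\varepsilon))$ evaluations of $F$. For $n\ge3$, no deterministic or randomized method achieves a smaller exponent, even for continuous $F$ and without constraints. These bounds count evaluations only and allow evaluations outside $\mathcal X$.

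## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. For a nonempty closed convex set $C$, we write $P_C$ for the projection onto $C$ and $d_C$ for the distance to $C$. We study the problem of finding $x^*$ such that
$$F(x^*)=0,\qquad x^*\in\mathcal X, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed, and convex. Such systems arise, for instance, in compressive sensing [1, 2]. We take $n\ge2$; a scalar problem can be given a dummy variable.

Derivative-free methods for (1) fall into two groups. The first descends from the hyperplane projection scheme of Solodov and Svaiter [3]: a line search produces a hyperplane separating the iterate from the solutions, and a projection gives the next iterate. The multiparameterized conjugate gradient method (MPCGM) of Sun, Liu, and Wang belongs to this group. Their main result [1, Theorem 1] states that $\|F(x_k)\|\to0$ if (1) is solvable and $F$ is monotone and continuous on $\mathbb R^n$ and Lipschitz on $\mathcal X$. Related methods are now known to converge without the Lipschitz condition [4–6], and [4] also allows pseudomonotone mappings. These analyses still need continuity wherever the iterates may accumulate. The rates in [5] need Lipschitz continuity and an error bound.

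The second group treats discontinuous or set-valued operators. It includes bundle methods [7], combined relaxation methods [8], and ellipsoid methods [9, 10]. These methods approximate generalized solutions, at which zero may be only a convex combination of limits of values of $F$. The residual $\|F(x)\|$ can stay large at and near such a point, so they do not give the conclusion of [1].

In this paper, we ask what remains possible when regularity is assumed at one solution only. This is a mild hypothesis, since every monotone mapping on $\mathbb R^n$ is differentiable almost everywhere [11]. For subgradients of convex functions, a pointwise Lipschitz bound is known to give dimension-free rates [12]. For general monotone mappings, we know of no bound better than exhaustive search: if $F$ is small on a ball of radius $r$ around a solution within distance $D$, a grid finds a good point in $O((D/r)^n)$ evaluations. We show that the correct exponent is $(n-2)/2$.

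The method uses two known tools: the ellipsoid method with accuracy certificates [10], and the polytope approximation of Dudley [13] and Bronshtein and Ivanov [14]. The new ingredient is Lemma 6. It shows that if $F$ is small near one point of a polytope of approximate generalized solutions, then $F$ is also small at a computable point near a vertex.

Section 2 presents ACPM and its convergence analysis. Section 3 proves the lower bound, Section 4 gives two examples, and Section 5 concludes. The contributions are as follows.

(i) For solvable monotone problems, the conclusion $\|F(x_k)\|\to0$ is obtained under continuity at one solution (Theorem 2). MPCGM can fail under this hypothesis (Example 1).

(ii) For every monotone $F$ with a solution $x^*$ within distance $D$ of the initial point, the residual of ACPM is bounded in terms of the size of $F$ on $\mathbb B(x^*,r)$. In fixed dimension the cost is $O((D/r)^{(n-2)/2})$ evaluations times a logarithm (Theorem 1).

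(iii) For fixed $n\ge3$ and a pointwise Lipschitz or Hölder bound at one solution, this cost is optimal up to the logarithm (Theorem 3 and Corollary 1).

## 2. Anchored Cutting-Plane Method

For an ellipsoid $E\subset\mathbb R^n$ with center $z$ and a vector $g\ne0$, let $E[g]$ be the ellipsoid of least volume containing $\{y\in E:\langle g,y-z\rangle\le0\}$. We use two classical facts.

**Lemma 1.** *(a) $\operatorname{vol}E[g]\le e^{-1/(2n+2)}\operatorname{vol}E$. (b) A monotone mapping $F:\mathbb R^n\to\mathbb R^n$ is bounded on bounded sets.*

*Proof.* For (a), see [15, Chapter 3]. For (b), choose finitely many points $y_i$ whose convex hull contains the unit ball around every point $x$ of the bounded set. If $F(x)\neq0$, write $x+F(x)/\|F(x)\|$ as a convex combination of the $y_i$. Monotonicity gives
$$\|F(x)\|\le\max_i\langle F(x),y_i-x\rangle\le\max_i\langle F(y_i),y_i-x\rangle,$$
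and the right-hand side is bounded. □

**Assumption 1.**

(1) The solution set $\mathcal X^*$ of problem (1) is nonempty.

(2) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

(3) $F$ is continuous at one point $x^*\in\mathcal X^*$.

For a solution $x^*$, put
$$\omega(r)=\sup\{\|F(y)\|: y\in\mathbb B(x^*,r)\}.$$
Part (3) says that $\omega(r)\to0$ as $r\to0$. It is used only in Theorem 2.

We place the origin at the initial point $x_0\in\mathcal X$. Given $D>0$, set $Q=\mathbb B(0,2D)$ and $M=\sup_Q\|F\|$. By Lemma 1, $M$ is finite; the method does not need its value. The following subroutine is an ellipsoid method with an accuracy certificate, in the sense of [10].

**Procedure CUT$(p,\eta)$.** The inputs are a convex function $p:\mathbb R^n\to\mathbb R$, with a subgradient selection $p'$, and a tolerance $\eta>0$. Put $T=F+p'$ and $E_0=Q$, and let $z_i$ denote the center of $E_i$. For $k=1,2,\dots$, set $g_{k-1}=T(z_{k-1})$ if $z_{k-1}\in Q$, and $g_{k-1}=z_{k-1}$ otherwise. With $I_k=\{i<k:z_i\in Q\}$, compute
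$$\Delta_k=\max_{y\in Q}\min_{i\in I_k}\langle T(z_i),z_i-y\rangle .$$
If $\Delta_k>\eta$, set $E_k=E_{k-1}[g_{k-1}]$ and continue. Otherwise, find convex weights $(\pi_i)_{i\in I_k}$ such that
$$\sum_{i\in I_k}\pi_i\langle T(z_i),z_i-y\rangle\le\eta,\qquad\forall y\in Q, \tag{2}$$
and return $\tilde w=\sum_i\pi_iz_i$.

The weights exist by the minimax theorem. If $g_{k-1}=0$, then $\Delta_k\le0$, so every update is well defined.

**Algorithm 1.** *Anchored cutting-plane method (ACPM).*

*Step 0:* choose $D\ge r>0$ and $\varepsilon>0$.

*Step 1:* starting from $E=\mathbb B(0,D)$, perform the following update $\lceil2n(n+1)\ln(8D/r)\rceil$ times. Let $z$ be the center of $E$. Put $g=z-P_{\mathcal X}(z)$ if $z\notin\mathcal X$, and $g=F(z)$ otherwise. If $g=0$, return $z$; otherwise replace $E$ by $E[g]$.

*Step 2:* let $c$ be the center of the last ellipsoid and $e$ a unit vector along its shortest axis. Let $\Pi$ be the orthogonal projection onto $H=e^\perp$, and set
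$$C=\{y\in\mathcal X\cap\mathbb B(0,D):|\langle e,y-c\rangle|\le r/8\}.$$
If $C$ is empty, return $x_0$.

*Step 3:* put $h=\sqrt{Dr}/4$. Choose a maximal set of *anchors* $\xi_1,\dots,\xi_m$ on the sphere $\{\xi\in H:\|\xi\|=2D\}$ with mutual distances at least $h$. Set
$$\kappa=\frac r{8D},\quad \delta=\frac{\kappa r}{8m},\quad \beta=\frac\varepsilon{2n},\quad \mu=\frac{\beta\delta}{9D^2},\quad \eta=\frac{\mu Dr}{64}. \tag{3}$$

*Step 4:* for $j=1,\dots,m$, define
$$p_j(x)=\beta\,d_C(x)+\frac\mu2\|\Pi x-\xi_j\|^2,$$
and compute $\tilde w_j=\mathrm{CUT}(p_j,\eta)$ and $w_j=P_C(\tilde w_j)$. If $\|F(w_j)\|\le\varepsilon$, return $w_j$.

*Step 5:* evaluate $F$ at the points
$$v_j=(1-\kappa)w_j+\frac\kappa m\sum_{i=1}^mw_i,\qquad j=1,\dots,m,$$
and return one with the smallest residual.

*Remark 1.* Every possible output lies in $\mathcal X$. Like MPCGM, the method may evaluate $F$ outside $\mathcal X$. Projections and the convex programs in CUT use no evaluations, and their arithmetic cost is not counted.

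*Remark 2.* From (3) and $r\le D$ we have
$$\delta\le r/64,\qquad \eta+8\mu D^2\le\beta\delta,\qquad 2\eta/\mu=Dr/32. \tag{4}$$

The next lemma shows that CUT terminates and returns an approximate generalized solution.

**Lemma 2.** *Let $F$ be monotone, and let $\|T\|\le M_T$ on $Q$, where $4DM_T\ge\eta$. Then CUT uses at most $1+2n(n+1)\ln(4DM_T/\eta)$ evaluations. Its output lies in $Q$ and satisfies*
$$\langle F(y),\tilde w-y\rangle+p(\tilde w)-p(y)\le\eta,\qquad\forall y\in Q. \tag{5}$$

*Proof.* Suppose that $\Delta_k>\eta$, with the maximum attained at $y$. Put $\theta=\eta/(4DM_T)\le1$. Every point $y'$ of $y+\theta(Q-y)$ lies in $Q$ and is within $4D\theta$ of $y$. Hence $\langle T(z_i),z_i-y'\rangle\ge0$ for $i\in I_k$. The cuts at centers outside $Q$ retain all of $Q$. Therefore $y+\theta(Q-y)\subseteq E_k$, and Lemma 1 gives $\theta^n\le e^{-k/(2n+2)}$. This proves the bound on the number of evaluations.

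By monotonicity of $F$ and convexity of $p$,
$$\langle T(z_i),z_i-y\rangle\ge\langle F(y),z_i-y\rangle+p(z_i)-p(y).$$
Now (2) and Jensen's inequality give (5). □

**Lemma 3.** *Let $F$ be monotone. If ACPM reaches Step 2, then $C$ contains $\mathcal X^*\cap\mathbb B(0,D)$. In Step 3,*
$$m\le2n\big(17\sqrt{D/r}\big)^{n-2}. \tag{6}$$

*Proof.* Every cut of Step 1 satisfies $\langle g,x^*-z\rangle\le0$ for $x^*\in\mathcal X^*$, either by the projection inequality or by monotonicity. Thus the last ellipsoid contains $\mathcal X^*\cap\mathbb B(0,D)$. By Lemma 1, the geometric mean of its semiaxes is at most $r/8$, and so is its shortest semiaxis. This proves the first claim.

The open balls of radius $h/2$ in $H$ around the anchors are disjoint. They lie in the shell with radii $2D\pm h/2$. Comparing volumes gives
$$m\le\Big(\frac{4D}h+1\Big)^{n-1}-\Big(\frac{4D}h-1\Big)^{n-1}\le2(n-1)\big(16\sqrt{D/r}+1\big)^{n-2},$$
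which implies (6). □

In Lemmas 4–6, $F$ is monotone and $x^*\in\mathcal X^*\cap\mathbb B(0,D)$. By Lemma 3, $x^*\in C$.

**Lemma 4.** *Every point $w_j$ computed in Step 4 satisfies*
$$\langle F(y),w_j-y\rangle\le\beta\,d_C(y)+\delta\big(\beta+\|F(y)\|\big),\qquad\forall y\in Q, \tag{7}$$
$$\|\Pi w_j-\xi_j\|\le\|\Pi x^*-\xi_j\|+r/32. \tag{8}$$

*Proof.* For $y\in Q$ we have $\|\Pi y-\xi_j\|\le4D$. Hence (4) gives
$$p_j(y)+\eta\le\beta\,d_C(y)+\beta\delta. \tag{9}$$
Taking $y=x^*$ in (5) yields $p_j(\tilde w_j)\le p_j(x^*)+\eta$. Together with (9) and (4), this gives
$$\|\tilde w_j-w_j\|\le\delta,\qquad \|\Pi\tilde w_j-\xi_j\|^2\le\|\Pi x^*-\xi_j\|^2+Dr/32 .$$
Since $\|\Pi x^*-\xi_j\|\ge D$, it follows that $\|\Pi\tilde w_j-\xi_j\|\le\|\Pi x^*-\xi_j\|+r/64$. Adding $\delta\le r/64$ proves (8).

Finally, (5), (9), and $p_j\ge0$ give $\langle F(y),\tilde w_j-y\rangle\le\beta d_C(y)+\beta\delta$. Replacing $\tilde w_j$ by $w_j$ changes the left-hand side by at most $\delta\|F(y)\|$. This proves (7). □

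Suppose now that Step 5 is reached, and let $W=\operatorname{conv}\{w_1,\dots,w_m\}\subseteq C$. The left-hand side of (7) is affine in $w_j$, so (7) holds for every point of $W$. The next lemma adapts the argument of [13, 14].

**Lemma 5.** *There are an index $j$ and a point $w'\in W$ such that $\bar x=\frac1nv_j+(1-\frac1n)w'$ satisfies $\|\bar x-x^*\|\le r/2$.*

*Proof.* Put $q=\Pi x^*$, and let $d$ be the distance from $q$ to $\Pi W$. We first show that $d\le r/8$.

If $d>0$, there is a unit vector $\nu\in H$ with $\langle\nu,q-\Pi w\rangle\ge d$ for all $w\in W$. Since $\|q\|\le D$, the ray from $q$ in direction $\nu$ meets the anchor sphere at distance at least $D$ from $q$. By maximality, some anchor $\xi_i$ is within $h\le D/4$ of that point. Thus
$$\xi_i-q=\ell\nu+b,\qquad \ell\ge D/2,\quad b\perp\nu,\quad\|b\|\le h.$$
Consequently,
$$\|\xi_i-q\|\le\ell+\frac{h^2}{2\ell}\le\ell+\frac r{16},\qquad \|\xi_i-\Pi w_i\|\ge\langle\nu,\xi_i-\Pi w_i\rangle\ge\ell+d .$$
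By (8), $d\le r/16+r/32\le r/8$.

Since $\dim H=n-1$, Carathéodory's theorem gives a convex combination $x'$ of at most $n$ of the $w_i$ with $\|\Pi x'-q\|\le r/8$. Both $x'$ and $x^*$ lie in $C$, whose width in direction $e$ is at most $r/4$. Hence $\|x'-x^*\|\le3r/8$.

Some $w_j$ has weight at least $1/n$ in $x'$, so $x'=\frac1nw_j+(1-\frac1n)w'$ with $w'\in W$. Finally, $\|v_j-w_j\|\le2D\kappa=r/4$, and therefore $\|\bar x-x'\|\le r/(4n)\le r/8$. □

The point $\bar x$ is unknown to the method, and $v_j$ may be far from $x^*$. The following lemma shows that $F(v_j)$ is nevertheless small.

**Lemma 6.** *For the index $j$ of Lemma 5, $\|F(v_j)\|\le2n\,\omega(r)+\varepsilon$.*

*Proof.* Write $v=v_j$, $g=F(v)$, and $\omega=\omega(r)$, and assume that $g\ne0$.

By its definition, $v$ is a convex combination in which every $w_i$ has weight at least $\kappa/m$. Since $\bar x\in W$, the point $v+\frac\kappa m(v-\bar x)$ is again a convex combination of the $w_i$. Applying (7) to this point with $y=v\in C$ gives
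$$\langle g,v-\bar x\rangle\le\frac{m\delta}\kappa(\beta+\|g\|)=\frac r8(\beta+\|g\|). \tag{10}$$

Now let $y=\bar x+\frac r2\,g/\|g\|$. Then $y\in\mathbb B(x^*,r)\subseteq Q$, so $\|F(y)\|\le\omega$. Also $d_C(y)\le r/2$. Monotonicity and (10) give
$$\langle F(y),y-v\rangle\ge\langle g,y-v\rangle=\frac r2\|g\|-\langle g,v-\bar x\rangle\ge\frac{3r}8\|g\|-\frac r8\beta. \tag{11}$$
Applying (7) to $w'$ and using $\delta\le r/8$, we get
$$\langle F(y),y-w'\rangle\ge-\frac r2\beta-\frac r8(\beta+\omega). \tag{12}$$
Combine (11) and (12) with weights $1/n$ and $1-1/n$. The left-hand side becomes $\langle F(y),y-\bar x\rangle$, which is at most $r\omega/2$. Hence
$$\frac1n\Big(\frac{3r}8\|g\|-\frac r8\beta\Big)\le\frac{5r}8(\omega+\beta).$$
Thus $3\|g\|\le5n\omega+6n\beta$, and the claim follows from $2n\beta=\varepsilon$. □

We can now state the main estimate. It assumes no continuity.

**Theorem 1.** *Let $n\ge2$, let $F$ be monotone on $\mathbb R^n$, and put $\Lambda=\ln(2D/r)+\ln(1+M/\varepsilon)$. There is an absolute constant $C_0$ such that ACPM returns a point $x\in\mathcal X$ after at most*
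$$C_0\,n^4\big(17\sqrt{D/r}\big)^{n-2}\Lambda \tag{13}$$
*evaluations. If $x^*\in\mathcal X^*\cap\mathbb B(x_0,D)$, then the following hold.*

*(i) $\|F(x)\|\le2n\,\omega(r)+\varepsilon$.*

*(ii) Suppose in addition that $\|F(y)-F(z)\|\le\varepsilon/4$ whenever $z\in\mathcal X\cap\mathbb B(x_0,D)$ and $\|y-z\|\le r$. Then $\|F(x)\|\le\varepsilon$, and at most $C_0n^3\Lambda$ evaluations are used.*

*Proof.* Step 1 uses $O(n^2\Lambda)$ evaluations. On $Q$, the subgradients of $p_j$ have norm at most $\beta+4\mu D\le2\beta$, so we may take $M_T=M+2\beta$. By (3),
$$\frac{4DM_T}\eta=O\Big(n\,m\,(D/r)^3(1+M/\varepsilon)\Big).$$
By (6), the logarithm of this quantity is $O(n\Lambda)$. Lemma 2 then shows that each anchor costs $O(n^3\Lambda)$ evaluations, and (13) follows from (6).

For (i), note that $C\neq\emptyset$ by Lemma 3. An output of Step 1 or Step 4 has residual at most $\varepsilon$, and an output of Step 5 is covered by Lemma 6.

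For (ii), we may assume that Step 4 is reached and that $g=F(w_1)\neq0$. Apply (7) with $y=w_1-rg/\|g\|\in Q$ to obtain
$$r(\|g\|-\varepsilon/4)\le\beta r+\delta(\beta+\|g\|+\varepsilon/4).$$
Since $\beta\le\varepsilon/4$ and $\delta\le r/64$, we get $\|g\|\le\varepsilon$. The method therefore stops at the first anchor. □

*Remark 3.* Part (ii) is the familiar logarithmic behavior of ellipsoid methods [9, 10], and we do not claim it as new. It shows that one anchor suffices when $F$ is Lipschitz near $\mathcal X$ and $r$ is a small multiple of $\varepsilon$.

Global convergence follows by restarting the method.

**Theorem 2.** *Let Assumption 1 hold. For $k\ge1$, let $x_k$ be the output of ACPM started at $x_0$ with $D=k$ and $r=\varepsilon=2^{-k}$. Then $x_k$ is well defined, $x_k\in\mathcal X$, and*
$$\lim_{k\to\infty}\|F(x_k)\|=0 .$$

*Proof.* The termination statement of Theorem 1 holds for every $D$. Once $k\ge\|x_0-x^*\|$, part (i) gives $\|F(x_k)\|\le2n\,\omega(2^{-k})+2^{-k}$. This tends to zero by Assumption 1(3). □

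The hypotheses of [1, Theorem 1] imply Assumption 1, and the sequence in Theorem 2 uses no constant of the problem.

## 3. Lower Bound on the Number of Evaluations

In this section, we show that the exponent in (13) cannot be reduced. A *method* chooses evaluation points anywhere in $\mathbb R^n$, using earlier answers and possibly random bits, and then outputs a point. We hide a solution in one of many disjoint caps, in the tradition of [16]. The mapping that does this is modeled on the saddle operator of an augmented Lagrangian [17].

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and let $B$ be the unit ball of $\mathbb R^{n-1}$. Fix $a\in(0,1)$, a unit vector $u\in\mathbb R^{n-1}$, and $\tau\in\mathbb R$. Let $\psi\ge0$ be a convex function on $\mathbb R$ with $\psi(\tau)=0$ and with a subgradient selection satisfying $|\psi'|\le1$. Define
$$\varphi(z)=\min\{a,\,1-\langle u,z\rangle\},\qquad \Phi(b)=a\sqrt{a^2+\|b\|^2}.$$
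On $B$, the function $\varphi$ is concave and nonnegative, and $\Phi$ is strictly convex. Hence
$$z=z(y,t)=\arg\max_{z'\in B}\{\psi(t)\varphi(z')-\Phi(y-z')\}$$
is unique. Set
$$G=\nabla\Phi(y-z),\qquad F(y,t)=\big(G,\ \psi'(t)\varphi(z)\big). \tag{14}$$

**Lemma 7.** *The mapping (14) has the following properties.*

*(a) It is monotone, and it is continuous if $\psi'$ is continuous.*

*(b) With $x^*=(u,\tau)$, we have $\|F(x)\|\le5\min\{\|x-x^*\|,a\}$ for all $x$.*

*(c) If $\langle u,P_B(y)\rangle\le1-a$, then $F(y,t)=\big(\nabla\Phi(y-P_B(y)),\,a\psi'(t)\big)$.*

*Proof.* Optimality of $z$ gives
$$\langle G,z'-z\rangle\le\psi(t)\big(\varphi(z)-\varphi(z')\big),\qquad\forall z'\in B. \tag{15}$$

(a) Take two points $(y_i,t_i)$, $i=1,2$, with associated values $z_i$, $G_i$, $\varphi_i=\varphi(z_i)$, and $\psi_i=\psi(t_i)$. Adding two instances of (15) gives
$$\langle G_1-G_2,z_1-z_2\rangle\ge-(\psi_1-\psi_2)(\varphi_1-\varphi_2).$$
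Convexity of $\Phi$ gives $\langle G_1-G_2,y_1-y_2\rangle\ge\langle G_1-G_2,z_1-z_2\rangle$. Convexity of $\psi$ and $\varphi_i\ge0$ give
$$\big(\psi'(t_1)\varphi_1-\psi'(t_2)\varphi_2\big)(t_1-t_2)\ge(\psi_1-\psi_2)(\varphi_1-\varphi_2).$$
These three inequalities prove monotonicity. The unique maximizer $z$ over the compact set $B$ depends continuously on $(y,t)$, which proves the continuity claim.

(b) At $x^*$ we have $z=u$ and $F=0$. Let $\rho=\|x-x^*\|>0$ and $b=y-z$, and put $s=\min\{a,\|b\|\}$. The vector $G$ is a nonnegative multiple of $b$, and
$$s/\sqrt2\le\|G\|\le s,\qquad \varphi(z)\le\min\{a,\|u-z\|\}\le\min\{a,\|b\|+\rho\}.$$
Since $\psi(t)\le\rho$, inequality (15) with $z'=u$ yields
$$\|G\|\,\|b\|=\langle G,y-u\rangle+\langle G,u-z\rangle\le\rho\|G\|+\rho\,\varphi(z).$$
If $\|b\|>3\rho$, this would give $\sqrt2\,s\le2\|G\|<\varphi(z)\le\frac43s$, which is impossible. Hence $\|G\|\le\min\{3\rho,a\}$ and $\varphi(z)\le\min\{4\rho,a\}$, and (b) follows.

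(c) In this case $P_B(y)$ maximizes both $\varphi$ and $-\Phi(y-\cdot)$ on $B$, so $z=P_B(y)$ and $\varphi(z)=a$. □

**Theorem 3.** *Let $n\ge3$, $\varepsilon>0$, and $0<r\le D/12$. Let $\mathcal X$ be any closed convex set containing $\mathbb B(0,D)$, for example $\mathbb R^n$. Consider a method that uses at most $N$ evaluations, where*
$$N+1\le\frac14\Big(\frac D{12r}\Big)^{(n-2)/2}.$$
*Then there are a continuous monotone mapping $F$ and a point $x^*\in\mathbb B(0,D)$ with*
$$\|F(x)\|\le10\,\varepsilon\min\{\|x-x^*\|/r,\,1\},\qquad\forall x\in\mathbb R^n, \tag{16}$$
*such that the output of the method has residual at least $2\varepsilon$ with probability at least $5/8$.*

*Proof.* Put $\lambda=D/\sqrt2$ and $a=r/\lambda$. We use the mappings (14) with $|\tau|\le1$, rescaled to $x\mapsto(2\varepsilon/a)F(x/\lambda)$. By Lemma 7(b), the rescaled mappings satisfy (16) with $\|x^*\|\le D$. It is therefore enough to force residual at least $a$ for the unscaled mappings.

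A maximal $\sqrt{8a}$-separated subset of the unit ball of $\mathbb R^{n-2}$ has at least $(8a)^{-(n-2)/2}$ points, by comparison of volumes. Lifting these points to the upper unit hemisphere of $\mathbb R^{n-1}$ does not decrease their distances. We obtain a set $U$ of unit vectors with
$$|U|\ge\Big(\frac D{12r}\Big)^{(n-2)/2}\ge4(N+1).$$
Each point of the cap $\{z\in B:\langle u,z\rangle>1-a\}$ is at distance less than $\sqrt{2a}$ from $u$. Hence the caps of different $u\in U$ are disjoint.

Let $J=2^{N+4}$. Divide $[-1,1]$ into $J$ equal intervals, and let $\tau$ be the midpoint of one of them. Call $\{t:|t-\tau|<1/J\}$ the window of $\tau$. Define $\psi$ by $\psi(\tau)=0$ and
$$\psi'(t)=\max\{-1,\min\{1,J(t-\tau)\}\}.$$
Choose $u$ and $\tau$ independently and uniformly at random.

Fix the random bits of the method, and consider the *reference run*, in which each evaluation is answered by
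$$\big(\nabla\Phi(y-P_B(y)),\ a\operatorname{sign}(t-\tau)\big),\qquad\operatorname{sign}(0)=1.$$
Counting the output, this run produces at most $N+1$ points, and they do not depend on $u$. The probability that $P_B(y)$ lies in the cap of $u$ for one of them is at most $(N+1)/|U|\le1/4$.

Each query has only two possible reference answers. Thus, as $\tau$ varies, all reference runs together produce fewer than $2^{N+1}$ points. The last coordinate of each point lies in at most one window. The probability that the reference run meets the window of $\tau$ is therefore at most $2^{N+1}/J=1/8$.

If neither event occurs, Lemma 7(c) and induction show that the true run equals the reference run. Its output then has residual at least $a$. Averaging over the random bits, we find a pair $(u,\tau)$ for which this happens with probability at least $5/8$. □

**Corollary 1.** *Fix $n\ge3$ and $\alpha\in(0,1]$. For given $L$ and $D$, consider all problems (1) in which $F$ is monotone on $\mathbb R^n$ and, for some solution $x^*\in\mathbb B(x_0,D)$,*
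$$\|F(x)\|\le L\|x-x^*\|^\alpha,\qquad\forall x\in\mathbb R^n.$$
*Let $N^*$ be the least number of evaluations with which some method finds, on every such problem and with probability at least $1/2$, a point $x\in\mathcal X$ with $\|F(x)\|\le\varepsilon$. For all sufficiently large $\Gamma=LD^\alpha/\varepsilon$,*
$$c_1\,\Gamma^{\frac{n-2}{2\alpha}}\le N^*\le c_2\,\Gamma^{\frac{n-2}{2\alpha}}\ln\Gamma, \tag{17}$$
*where $c_1,c_2>0$ depend only on $n$ and $\alpha$. The upper bound is attained by the deterministic method ACPM, and it also holds for $n=2$.*

*Proof.* For the upper bound, run ACPM with tolerance $\varepsilon/2$ and $r=D(4n\Gamma)^{-1/\alpha}$. Then $2n\,\omega(r)\le\varepsilon/2$ and $M\le3\Gamma\varepsilon$, so Theorem 1 applies. For the lower bound, use Theorem 3 with $r=D(10/\Gamma)^{1/\alpha}$. The right-hand side of (16) is then at most $L\|x-x^*\|^\alpha$. □

## 4. Examples

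We give two analytic examples that relate the results to earlier methods. No numerical experiments are reported.

*Example 1 (failure of conjugate gradient projection methods).* In (14), take $\tau=0$, $\psi(t)=|t|$, and $\psi'(0)=1$, and let $\mathcal X=\mathbb R^n$. By Lemma 7, Assumption 1 holds, and $F$ is even Lipschitz at the solution $(u,0)$. On the line $y=0$, however, $F(0,t)=(0,\pm a)$.

Start MPCGM on this line. Its directions and updates are linear combinations of values of $F$, so it never leaves the line. Whatever its parameters, it either breaks down or has $\|F(x_k)\|=a$ for all $k$. The same is true of every method whose points stay in $x_0$ plus the span of the observed values. The origin is a generalized solution, since the values $(0,a)$ and $(0,-a)$ occur arbitrarily close to it. Convergence to a generalized solution therefore does not imply the conclusion of Theorem 2.

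*Example 2 (subgradient mappings).* Suppose that $F$ selects subgradients of a convex function $f$ and that $\|F(x)\|\le L\|x-x^*\|$. Then $f(y)\le f(x^*)+\frac L2\|y-x^*\|^2$ for all $y$. The subgradient inequality at $y=x^*+F(x)/L$ gives the known estimate [12]
$$\langle F(x),x-x^*\rangle\ge\frac{\|F(x)\|^2}{2L}.$$
The iteration $x_{k+1}=P_{\mathcal X}(x_k-F(x_k)/(2L))$ thus decreases $\|x_k-x^*\|^2$ by at least $\|F(x_k)\|^2/(4L^2)$ per step. It reaches residual $\varepsilon$ in $O((LD/\varepsilon)^2)$ evaluations in every dimension. By Corollary 1, no method achieves this bound for all monotone mappings with the same pointwise condition once $n\ge7$.

## 5. Conclusion

For solvable monotone equations with convex constraints, continuity at one solution is enough for a derivative-free method to drive the residual to zero along feasible points. Under a pointwise Lipschitz or Hölder bound at that solution, ACPM uses an optimal number of evaluations up to one logarithmic factor in every fixed dimension $n\ge3$. Its worst-case cost grows exponentially with $n$, and Theorem 3 shows that this growth cannot be avoided under so weak a hypothesis. Whether the logarithm in (17) can be removed remains open.
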